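\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\DSD}{\mathsf{DSD}}
\newcommand{\FPL}{\mathsf{FPL}}

\title{Distributed Non-Stochastic Experts via the Shrinking Dartboard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the distributed experts problem of Kanade, Liu and Radunovi\'c
(2012). In each of $T$ rounds, one of $k$ \emph{sites} follows one of $n$
experts and is the only site to see that round's payoffs. Sites share
information by exchanging messages with a \emph{coordinator}. Kanade et al.\
proved that when $T \geq 2k^{2.3}$ and $\epsilon \in (0,1/5)$, regret
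$O(\log(n)\sqrt{k^{5(1+\epsilon)/6}T})$ is attainable against an oblivious
adversary with $O(T/k^{\epsilon})$ messages.
We give a self-contained proof that takes under a page. It rests on one
observation: in the \emph{shrinking dartboard} algorithm of Geulen, V\"ocking
and Winkler (2010), the decision to draw a new expert needs only the payoff
just received, so the active site can make it alone.
The same proof gives the optimal regret $O(\sqrt{T\log n})$ with
$O(k\sqrt{T\log n})$ messages, which answers a question of Kanade et al. It
also applies when the coordinator makes the predictions.
\end{abstract}

\section{Introduction}

This paper concerns prediction with expert advice when the learner is spread
over several machines. In the classical problem, a single learner selects an
expert $a^t \in [n] = \{1,\ldots,n\}$ in each round $t = 1,\ldots,T$. It is then
shown a vector $\vp^t \in [0,1]^n$ chosen by an adversary, and it earns
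$\vp^t[a^t]$. Its \emph{regret} is its shortfall against the best fixed expert,
\[
R = \max_{a\in[n]} \sum_{t=1}^T \vp^t[a] - \sum_{t=1}^T \vp^t[a^t].
\]
Multiplicative weights algorithms~\cite{LW94,FS97} have expected regret
$O(\sqrt{T\log n})$, and this rate is optimal (see~\cite{CBL06}).

These algorithms draw $a^t$ from a distribution that depends on all earlier
payoffs. If the payoffs were observed on different machines, then keeping the
distribution up to date takes communication in every round. Kanade, Liu and
Radunovi\'c~\cite{KLR12} initiated the study of how much of this communication
can be saved, and obtained a non-trivial trade-off by a delicate argument. To
make a prediction, however, a machine needs only a sample from the
distribution. This suggests the question:
\begin{quote}\em
Can the machines hold an exact sample from the multiplicative weights
distribution at all times, while only rarely computing the distribution itself?
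\end{quote}
They can, by means of a sampling rule due to Geulen, V\"ocking and
Winkler~\cite{GVW10}. The main theorem of~\cite{KLR12} then follows by choosing
the learning rate.

\section{Models and Summary of Results}

We use the models of~\cite{KLR12}. There are $k \geq 1$ \emph{sites}, each linked
only to a \emph{coordinator}, and there are $n \geq 2$ experts. In round $t$ the
vector $\vp^t$ is shown to a single site $s^t$. The parameters $k$, $n$ and $T$
are known to all nodes.
\medskip

\noindent{\bf Goal}: We bound two quantities, the regret and the number of
messages sent. Both are measured in expectation over the algorithm's coins.
\medskip

\noindent{\bf Adversaries}: The adversary chooses the payoffs $\vp^t$ and the
sites $s^t$. Throughout, it is \emph{oblivious}: it knows the algorithm but sees
nothing of its execution. We may therefore regard the whole sequence
$(\vp^t,s^t)_{t\leq T}$ as fixed in advance.
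\medskip

\noindent{\bf Communication}: As in~\cite{KLR12}, a message carries at most $n$
real numbers, and there is no delay, so an exchange begun in one round ends
before the next. A broadcast to the sites counts as $k$ messages.
\medskip

\noindent{\bf 1. Site Prediction Model}: Here the site $s^t$ is \emph{queried}
in round $t$, and must choose $a^t$ before it sees $\vp^t$. Forwarding all
information gives regret $O(\sqrt{T\log n})$ with $O(T)$ messages. Letting each
site learn on its own gives regret $O(\sqrt{kT\log n})$ with no messages. The
main theorem of Kanade et al.\ improves on the first of these in communication
and, as a function of $k$ and $T$, on the second in regret.

\begin{theorem}[{\cite[Theorem 1]{KLR12}}]\label{thm:main}
Let $T \geq 2k^{2.3}$ and $\epsilon \in (0,1/5)$. In the site prediction model,
there is an algorithm with expected regret
$O(\log(n)\sqrt{k^{5(1+\epsilon)/6}\,T})$ and expected communication
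$O(T/k^{\epsilon})$ against every oblivious adversary.
\end{theorem}

The original proof cuts time into blocks. On each block it chooses at random
between two versions of follow the perturbed leader ($\FPL$)~\cite{KV05}, which
run at different time scales. For two experts, an analysis in three cases shows
that the gains of one version offset the losses of the other. A recursion then
extends the result to $n$ experts, and a distributed counter locates the block
boundaries.

The proof in Section~\ref{sec:sp} needs none of these steps. It consists of one
induction and the usual potential bound for multiplicative weights. It gives
the smaller regret $3\ln(n)\,k^{\epsilon}\sqrt{T}$, and it needs only
$T \geq k^2$. A different learning rate yields the following.

\begin{theorem}\label{thm:opt}
Let $T \geq 4\ln n$. In the site prediction model, there is an algorithm with
expected regret at most $2\sqrt{T\ln n}$ and expected communication at most
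$k + 3k\sqrt{T\ln n}$ against every oblivious adversary.
\end{theorem}

In a footnote to their Lemma~2, Kanade et al.\ pose the problem of beating
regret $\sqrt{kT}$ with $T^{1-\delta}f(k)$ messages. Theorem~\ref{thm:opt} does
so with $\delta = 1/2$.
\medskip

\noindent{\bf 2. Coordinator Prediction Model}: Here the coordinator chooses
$a^t$, although $\vp^t$ is still shown only to $s^t$. Both theorems hold in this
model too (Section~\ref{sec:cp}).
\medskip

\noindent{\bf Lower Bound Results}: Our bounds do not conflict with the three
lower bounds of~\cite{KLR12}. Their Theorem~3 is for adaptive adversaries. Their
Theorem~4 is for algorithms that keep approximate cumulative payoffs at the
sites. Their Theorem~5 is for a coordinator that applies $\FPL$ to the most
recently reported totals. Our algorithm belongs to neither class.
\medskip

\noindent{\bf Related Work}: The sampling rule we use is the shrinking dartboard
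of Geulen et al.~\cite{GVW10}, which was designed to change experts rarely. Kalai
and Vempala's follow the lazy leader~\cite{KV05} is an earlier algorithm with the
same aim. Lemma~\ref{lem:sample} below, and the resulting bounds on regret and on
the number of redraws, are the analysis of~\cite{GVW10}, written for the linear
weight update used in~\cite{AHK12}. We prove them in full. Our contribution is to
notice that the rule can be run in the distributed model with communication only
at the redraws, and that this implies Theorem~\ref{thm:main}. Rare switching
alone would not give this. For instance, $\FPL$ with a fixed perturbation also
switches rarely, but whether it switches depends on totals that no site knows.

Related ideas appear in other settings. Asi et al.~\cite{AFKT22} use the
shrinking dartboard for private prediction, and Bubeck et al.~\cite{BLPS19} use
rare switching to coordinate players in adversarial bandits. Gao et
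al.~\cite{GHY24} give a private federated algorithm in which all clients follow
a common expert and report on a fixed schedule. Kamp et al.~\cite{KBM19} study
model averaging protocols whose communication scales with the loss incurred.

Jia et al.~\cite{JPT24} and Woodruff and Zhou~\cite{WZ26} study a different
distributed experts problem, in which each round's loss is split among all the
servers, the coordinator predicts, and communication is counted in bits. At
optimal regret, their communication bounds grow at least linearly in $T$. We know
of no earlier proof of Theorem~\ref{thm:main} other than the original.

\section{Site-prediction model}\label{sec:sp}

Fix a learning rate $\eta \in (0,1/2]$. Table~\ref{table:notation} defines the
quantities used in this section. Because the adversary is oblivious, none of
them is random.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
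\begin{tabular}{cl}\hline
{\bf Symbol} & {\bf Definition} \\ \hline
$\vc^t$ & Loss vector of round $t$, $\vc^t[a] = 1-\vp^t[a] \in [0,1]$ \\
$\vw^t$ & Weights before round $t$,
          $\vw^t[a] = \prod_{\tau<t}(1-\eta\,\vc^\tau[a]) > 0$ \\
$W^t$   & Total weight, $W^t = \sum_a \vw^t[a]$; in particular $W^1 = n$ \\
$\vx^t$ & Multiplicative weights distribution, $\vx^t = \vw^t/W^t$ \\
$q_t$   & Fraction of the weight lost in round $t$,
          $q_t = \eta\sum_a \vx^t[a]\,\vc^t[a] \leq \eta$ \\ \hline
\end{tabular}
\caption{Notation for the analysis of $\DSD$.\label{table:notation}}
\end{table}

\noindent{\bf Algorithm Description}: The distributed shrinking dartboard,
$\DSD$, is shown in Figure~\ref{alg:DSD}. All sites follow the same expert, and
each site records its own factor of the weights. A site that suffers loss $c$
calls for a \emph{redraw} with probability $\eta c$. The coordinator then
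collects the factors, draws an expert using fresh randomness, and announces it.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.8\textwidth}
\begin{tabbing}
aaa\=aaa\=aaa\= \kill
{\bf DSD}($\eta$) \\[2pt]
each site $j$ sets $\vv_j = (1,\ldots,1) \in \mathbb{R}^n$ \\
the coordinator draws the current expert uniformly from $[n]$ and broadcasts it \\
{\bf for} $t = 1,\ldots,T$, at the site $j = s^t$ \+ \\
{\bf follow} the current expert, $a^t$, and {\bf observe} $\vp^t$ \\
{\bf set} $\vv_j[a] \leftarrow \vv_j[a]\,(1-\eta\,\vc^t[a])$ for every $a\in[n]$ \\
{\bf with probability} $\eta\,\vc^t[a^t]$ \quad {\tt \#redraw} \+ \\
site $j$ sends $\vv_j$ to the coordinator \\
the coordinator requests and receives $\vv_i$ from every site $i \neq j$ \\
it draws $a$ with probability proportional to $\prod_{i=1}^k \vv_i[a]$ \\
it broadcasts $a$ as the new current expert
\end{tabbing}
\end{minipage}}
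\caption{$\DSD$: Distributed Shrinking Dartboard. No node needs to know the
round number $t$.\label{alg:DSD}}
\end{figure}

A redraw costs $1 + 2(k-1) + k \leq 3k$ messages. Every round is recorded at
exactly one site, so after the update in round $t$ we have
$\prod_i \vv_i[a] = \vw^{t+1}[a]$. Hence a redraw in round $t$ samples from
$\vx^{t+1}$, whatever the outcomes of the earlier coins.

\begin{lemma}\label{lem:sample}
For every $t \leq T$, the expert $a^t$ has distribution $\vx^t$, and a redraw
occurs in round $t$ with probability $q_t$.
\end{lemma}

\begin{proof}
Summing $\vw^{t+1}[a] = \vw^t[a](1-\eta\,\vc^t[a])$ over $a$ gives
\begin{equation}\label{eq:W}
W^{t+1} = (1-q_t)\,W^t .
\end{equation}
We use induction on $t$. The expert $a^1$ is uniform, as is $\vx^1$. If $a^t$ has
distribution $\vx^t$, then a redraw occurs in round $t$ with probability
$\E[\eta\,\vc^t[a^t]] = q_t$. The next expert is either kept or redrawn, so
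by~\eqref{eq:W},
\[
\Pr[a^{t+1}=a]
= \underbrace{\vx^t[a]\,(1-\eta\,\vc^t[a])}_{=\;\vw^{t+1}[a]/W^t}
  \;+\; q_t\,\vx^{t+1}[a]
= (1-q_t)\,\vx^{t+1}[a] + q_t\,\vx^{t+1}[a]
= \vx^{t+1}[a]. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:DSD}
$\DSD(\eta)$ has expected regret at most $\ln(n)/\eta + \eta T$ and expected
communication at most $k + 3k\eta T$.
\end{lemma}

\begin{proof}
The first broadcast costs $k$ messages. By Lemma~\ref{lem:sample}, the expected
number of redraws is $\sum_t q_t \leq \eta T$, and each costs at most $3k$.

For the regret, let $a^*$ be an expert of least total loss. We have
$e^{-z-z^2} \leq 1-z \leq e^{-z}$ for $0 \leq z \leq 1/2$. Together
with~\eqref{eq:W}, this gives
\[
\exp\Big(-\eta\sum_{t=1}^T \vc^t[a^*] - \eta^2T\Big)
\leq \vw^{T+1}[a^*] \leq W^{T+1}
= n\prod_{t=1}^T(1-q_t)
\leq n\exp\Big(-\sum_{t=1}^T q_t\Big).
\]
By Lemma~\ref{lem:sample}, $q_t = \eta\,\E[\vc^t[a^t]]$. Taking logarithms and
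dividing by $\eta$, we get
\[
\E[R] = \sum_{t=1}^T \E[\vc^t[a^t]] - \sum_{t=1}^T \vc^t[a^*]
\leq \frac{\ln n}{\eta} + \eta T. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:DSD} with $\eta = 1/(2k^{\epsilon}\sqrt{T}) \leq 1/2$. Since
$\ln n > 1/2$ and $2\epsilon < 5/6$,
\[
\E[R] \leq \big(2\ln n + \tfrac12\big)\,k^{\epsilon}\sqrt{T}
\leq 3\ln(n)\sqrt{k^{2\epsilon}\,T}
\leq 3\ln(n)\sqrt{k^{5(1+\epsilon)/6}\,T}.
\]
Since $k \leq \sqrt{T}$, the expected communication is at most
\[
k + \frac{3k\sqrt{T}}{2k^{\epsilon}}
\leq \frac{T}{k} + \frac{3T}{2k^{\epsilon}}
\leq \frac{5T}{2k^{\epsilon}}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Apply Lemma~\ref{lem:DSD} with $\eta = \sqrt{\ln(n)/T} \leq 1/2$.
\end{proof}

\begin{remark}
For $\epsilon \geq 1/5$, the regret bound of Theorem~\ref{thm:main} holds with no
communication. Let each site run a private one-site copy of $\DSD$, acting as its
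own coordinator, with $\eta = \frac12\sqrt{k/T}$. Summing Lemma~\ref{lem:DSD}
over the sites gives
$\E[R] \leq k\ln(n)/\eta + \eta T \leq 3\ln(n)\sqrt{kT}$, and
$k \leq k^{5(1+\epsilon)/6}$ in this range.
\end{remark}

\begin{remark}
Obliviousness is used in Lemma~\ref{lem:sample}, where $\vc^t$ and $\vx^{t+1}$
must not depend on the algorithm's coins. We make no claim for adaptive
adversaries.
\end{remark}

\section{Coordinator-prediction model}\label{sec:cp}

In $\DSD$ the coordinator draws every expert, so it always knows $a^t$ and can
make the prediction itself. The site $s^t$ knows $a^t$ from the last broadcast
and tosses its coin as before. Thus Lemma~\ref{lem:DSD} and both theorems hold
unchanged in this model.

For comparison, Kanade et al.\ use the label-efficient forecaster~\cite{CBLS05}
here. With $C$ messages it guarantees regret $O(T\sqrt{\log(n)/C})$, which reaches
$O(\sqrt{T\log n})$ only for $C = \Omega(T)$. Against an oblivious adversary,
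$\DSD$ reaches this regret with $O(k\sqrt{T\log n})$ messages, which is fewer
when $T$ is much larger than $k^2\log n$. The label-efficient forecaster keeps
the advantage of handling adaptive adversaries.

\end{document}
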